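# Asymptotic Minimax Analysis of the Online JKO Scheme: The Exact Cost of Early Estimation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wang derived the limiting distribution of the JKO scheme when the parameter of the potential is re-estimated from all available data before every step. We determine how far this online scheme can be improved, by finding the exact local asymptotic minimax constant for the time-integrated squared Wasserstein error. For linearly tilted potentials the lower bound covers every nonanticipating choice of parameters. For general smooth potentials it covers every choice that converges at the parametric rate. The cumulative estimator never attains the bound, even when it is efficient. Among tilted models, an online scheme can match the offline accuracy along the whole trajectory exactly when the diffusion is Ornstein–Uhlenbeck. In one dimension, the largest possible gain over the cumulative scheme is a factor of 2 for convex tilted potentials. Under curvature at least $-1$ it is $(2\log 2+o(1))T$ for a horizon $T$, and there are potentials for which every online scheme loses a factor of order $T$ to the offline scheme.

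*Keywords:* JKO scheme, Langevin diffusion, local asymptotic minimax risk, online estimation, van Trees inequality.

## 1. Introduction

The scheme of Jordan, Kinderlehrer and Otto [8] computes the law of a Langevin diffusion by proximal steps in the Wasserstein space. Wu and Wang [11] studied it when the potential has an unknown parameter. In their online version, $m$ observations arrive before each step of length $\delta$, and the step uses the estimate based on all data so far. We call this the *cumulative rule*. They showed that the error, multiplied by $\sqrt{m/\delta}$, converges to the solution of a stochastic partial differential equation driven by $W(t)/t$. They also considered a rule that uses only the newest batch. Their results leave open whether either rule is optimal.

Efficiency of the parameter estimator does not settle this question. Early steps use poor estimates, and their errors remain in the iterate. Later steps can try to cancel these errors, but they have only a finite-dimensional parameter with which to correct an infinite-dimensional state. Let $F(r)$ be the squared size of the error that no later choice of parameters can remove, after a standardized parameter error has acted until time $r$. We prove that the minimax constant is
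$$R_*=\int_0^\infty F(r)\,\frac{dr}{r^2}.$$
We then compare $R_*$ with the constant $R_{\rm cum}$ of the cumulative rule, and with the constant $R_{\rm off}$ obtained by rerunning the offline scheme at every time. Always $R_{\rm off}\le R_*<R_{\rm cum}$, and we construct examples in which either gap is as large as possible in order.

We know of no earlier efficiency bound for the statistical JKO scheme. Recent work on inexact and entropic JKO steps [2, 4] concerns computational errors. Our statistical tool is the van Trees inequality [5, 6], which has been applied to adaptive linear control, for example in [12]. Decomposing a causal least squares problem into innovations is a classical idea [3]. The change of variables that handles unbounded rules is a discrete form of Goh's transformation [7]. A factor of two from averaging recursive estimates also occurs in forecast evaluation [10].

Section 2 reviews the diffusion and its linearization, and Section 3 defines online rules and the three constants. Section 4 states the minimax theorem. Section 5 treats tilted potentials, and Section 6 gives an optimal rule for the numerical example of [11]. Section 7 concludes. The proofs are in the appendices.

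## 2. Reviews on Langevin diffusions and the linearized flow

We take the inverse temperature to be one. For $\theta\in\mathbb R^p$, consider
$$dX_t=-\nabla\Psi_\theta(X_t)\,dt+\sqrt2\,dB_t \tag{2.1}$$
on $\mathbb R^d$. Let $\rho_\theta(t)$ be the density of $X_t$ when $X_0$ has a known density $\rho^0$, and let $\pi_\theta\propto e^{-\Psi_\theta}$ be the stationary density. Fix a horizon $T$ and a point $\theta_0$. We omit the subscript $\theta$ when it equals $\theta_0$, and assume the following.

**(B1)** $\Psi_\theta(x)$ is smooth, and every derivative of order at least one of $\nabla\Psi_\theta(x)$ in $(\theta,x)$ is bounded. Moreover $\liminf_{|x|\to\infty}x\cdot\nabla\Psi(x)/|x|^2>0$.

**(B2)** $\rho^0$ has a finite second moment, and $\int|\nabla\rho^0|^2/\rho^0<\infty$.

The density $\rho(t)$ is continuous and positive for $t>0$. We call the model *tilted* if $p=d$ and, up to an additive function of $\theta$,
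$$\Psi_\theta(x)=H(x)-\theta\cdot x .$$
All the explicit examples in [11] have this form after a linear change of parameter.

Let $\mathcal T_t$ be the closure of $\{\nabla f:f\in C_0^\infty(\mathbb R^d)\}$ in $L^2(\rho(t))$, with norm $\|\cdot\|_t$. This is the tangent space for the quadratic Wasserstein distance $d_W$. By a cutoff argument, it contains every bounded smooth gradient. Let $\mathcal H$ be the Hilbert space of fields $v$ with $v(t)\in\mathcal T_t$ and $\|v\|^2=\int_0^T\|v(t)\|_t^2dt<\infty$. The spatial gradients of *test functions* $\xi\in C_0^\infty((0,T)\times\mathbb R^d)$ are dense in $\mathcal H$.

Put $b=-\nabla_\theta'\nabla\Psi_{\theta_0}$, a $d\times p$ matrix. Let $J_{s,t}$ solve $\partial_tJ_{s,t}=-\nabla^2\Psi(X_t)J_{s,t}$ with $J_{s,s}=\mathrm{Id}$. For $a\in L^1([0,T];\mathbb R^p)$, set
$$Y^a_t=\int_0^tJ_{s,t}\,b(X_s)\,a(s)\,ds ,$$
and define $(\mathcal Ka)(t)\in\mathcal T_t$ by
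$$\int(\mathcal Ka)(t)\cdot\nabla f\,\rho(t)\,dx=E[Y_t^a\cdot\nabla f(X_t)],\qquad f\in C_0^\infty(\mathbb R^d). \tag{2.2}$$
Then $\|(\mathcal Ka)(t)\|_t\le C\|a\|_{L^1}$. The function $V=-\operatorname{div}(\rho\,\mathcal Ka)$ is the weak solution of
$$\partial_tV=\operatorname{div}(V\nabla\Psi)-\operatorname{div}(\rho\,b\,a)+\Delta V,\qquad V(0)=0 . \tag{2.3}$$
Vectors in $\mathbb R^p$ are identified with constant functions of time.

## 3. The online JKO scheme

### 3.1. Rules and their risk

We use the two frameworks of [11], with stationary data sampled at a fixed spacing $\eta>0$.

- In the *batch framework*, each step brings $m$ consecutive observations of a new independent copy of (2.1). Limits are taken as $m\to\infty$ and $m\delta\to0$.
- In the *sequential framework*, each step brings the next observation of a single path. Here $m=1$ and $\delta\to0$.

Put $N=m/\delta$, so that $\delta\sqrt N\to0$ in both cases. Write $t_k=k\delta$, and take $T/\delta$ to be an integer. Let $\mathcal I$ be the Fisher information at $\theta_0$ of $X_\eta$ given $X_0$, averaged over $X_0\sim\pi$.

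**(B3)** $\mathcal I$ is nonsingular.

This is automatic in a tilted model. There the sample mean of $\nabla H$ is unbiased for $\theta$ and its variance tends to zero, so the Cramér–Rao inequality forces the total information to diverge in every direction.

A *rule* is a sequence of $\mathbb R^p$-valued statistics $\hat\theta_k$, where $\hat\theta_k$ depends only on the data of the first $k$ steps. Starting from $\hat\rho^{(0)}=\rho^0$, it produces
$$\hat\rho^{(k)}=\arg\min_\mu\Big\{\tfrac12d_W^2(\mu,\hat\rho^{(k-1)})+\delta\,\mathbb F_{\Psi_{\hat\theta_k}}(\mu)\Big\},\qquad \mathbb F_\Phi(\mu)=\int(\Phi+\log\mu)\,\mu\,dx .$$
Set $\hat\rho(t)=\hat\rho^{(\lceil t/\delta\rceil)}$ and $\hat\theta(t)=\hat\theta_{\lceil t/\delta\rceil}$. The loss and the local maximal risk are
$$D^2=\int_0^Td_W^2(\hat\rho(t),\rho_\theta(t))\,dt,\qquad \mathcal R_N(\hat\theta,c)=\sup_{|h|\le c}N\,E_\theta D^2,\qquad \theta=\theta_0+h/\sqrt N .$$
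All stochastic order symbols are uniform over $|h|\le c$, for each fixed $c$. A sequence of rules is *regular* if
$$\|\hat\theta-\theta\|_{L^1}=O_P(N^{-1/2}),\qquad \|\hat\theta-\theta\|_{L^2}^2=o_P(N^{-1/2}).$$
This holds whenever $E_\theta|\hat\theta_k-\theta|^2\le C/(mk)$.

### 3.2. Three constants

Let $\gamma_1,\dots,\gamma_p$ be the columns of $\mathcal I^{-1/2}$. The limit in [11, Theorem 5.1] solves (2.3) with $a(t)=\gamma_\theta W(t)/t$, where $\gamma_\theta^2$ is the asymptotic covariance of the estimator. We grant the cumulative rule the efficient value $\gamma_\theta=\mathcal I^{-1/2}$. The covariance of $W(s)/s$ and $W(t)/t$ is $\int_{s\vee t}^\infty r^{-2}dr$ times the identity. Hence the mean square of the limit is
$$R_{\rm cum}=E\|\mathcal Ka\|^2=\int_0^\infty\sum_i\|\mathcal K(1_{[0,r]}\gamma_i)\|^2\,\frac{dr}{r^2}. \tag{3.1}$$

One could instead rerun the offline scheme from time zero for every $t$, using the $Nt$ observations then available. By [11, Theorem 4.1], the corresponding mean square is
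$$R_{\rm off}=\int_0^T\sum_i\|(\mathcal K\gamma_i)(t)\|_t^2\,\frac{dt}t=\int_0^\infty\sum_i\|1_{[0,r]}\mathcal K\gamma_i\|^2\,\frac{dr}{r^2}. \tag{3.2}$$

Finally, let $\mathcal H_r$ be the closure of $\{\mathcal Ka:a=0\text{ on }[0,r]\}$. These are the corrections still available after time $r$. Let $\Pi_r$ be the orthogonal projection onto $\mathcal H_r^\perp$, and define
$$F(r)=\sum_i\|\Pi_r\mathcal K\gamma_i\|^2,\qquad R_*=\int_0^\infty F(r)\,\frac{dr}{r^2}. \tag{3.3}$$
The function $F$ is nondecreasing, and it is constant on $[T,\infty)$. Since $\Pi_r\mathcal K\gamma_i=\Pi_r\mathcal K(1_{[0,r]}\gamma_i)$, we have $F(r)\le Cr^2$.

## 4. Asymptotic minimax theory in the online case

Conditions (B1)–(B3) are assumed from now on. All results hold in both frameworks.

**Theorem 4.1.** *Let $\varepsilon>0$.*

*(i) There is $c<\infty$ such that every regular sequence of rules satisfies*
$$\liminf\mathcal R_N(\hat\theta,c)\ge R_*-\varepsilon .$$
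*In a tilted model this holds for every sequence of rules.*

*(ii) For every $c<\infty$, some regular sequence of rules satisfies*
$$\limsup\mathcal R_N(\hat\theta,c)\le R_*+\varepsilon .$$

**Remark 4.1.** In a tilted model the rules may be biased, inconsistent or unbounded. Thus (i) covers all the online schemes of [11] at fixed $\eta$, including the one that uses only the newest batch. As local minimax theory allows, the rule in (ii) uses the centre $\theta_0$. Section 6 gives a case where this is unnecessary.

**Proposition 4.1.** *In every model, $R_{\rm off}\le R_*<R_{\rm cum}$.*

**Remark 4.2.** Suppose the conclusion of [11, Theorem 5.1] holds at $\theta_0$ with $\gamma_\theta^2\ge\mathcal I^{-1}$. Then inequality (A.8) below and Fatou's lemma give $\liminf NE_{\theta_0}D^2\ge R_{\rm cum}$. So the cumulative rule is not asymptotically minimax.

The obstruction in Theorem 4.1 concerns the trajectory as a whole. At one prescribed time, the offline accuracy can be recovered.

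**Proposition 4.2.** *Suppose $\rho^0/\pi$ is bounded above and away from zero. For all $c$ and $\varepsilon>0$, some regular sequence of rules satisfies*
$$\limsup\ \sup_{|h|\le c}N\,E_\theta\,d_W^2(\hat\rho(T),\rho_\theta(T))\le\frac1T\sum_i\|(\mathcal K\gamma_i)(T)\|_T^2+\varepsilon .$$

## 5. Application to tilted potentials

We first determine when working online costs nothing.

**Theorem 5.1.** *In a tilted model of any dimension, $R_*=R_{\rm off}$ if and only if $H$ is quadratic.*

Next we measure the two gaps. For $z\in\mathbb R$, let $\phi(z)=E[1/(S_1\vee S_2)]$, where $S_1,S_2$ are independent with density proportional to $e^{-zs}$ on $[0,1]$. Explicitly,
$$\phi(z)=\frac{2z}{(1-e^{-z})^2}\int_0^1\frac{e^{-zs}-e^{-2zs}}s\,ds,\qquad\phi(0)=2 .$$
This function is continuous and increasing, and Frullani's integral gives $\phi(z)/z\to2\log2$ as $z\to\infty$.

**Theorem 5.2.** *Consider tilted models with $d=1$. The suprema below run over $H$, $\theta_0$ and $\rho^0$ satisfying (B1) and (B2).*

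*(i) If $H''\ge-\Lambda$ with $\Lambda\ge0$, then $R_{\rm cum}\le\phi(\Lambda T)\,R_{\rm off}$.*

*(ii) For every $T$, we have $\sup_{H''\ge0}R_{\rm cum}/R_*=2$.*

*(iii) There is an absolute constant $c_0>0$ such that, as $T\to\infty$,*
$$\sup_{H''\ge-1}\frac{R_{\rm cum}}{R_*}=(2\log2+o(1))\,T,\qquad c_0T\le\sup_{H''\ge-1}\frac{R_*}{R_{\rm off}}\le(2\log2+o(1))\,T .$$

**Remark 5.1.** In the example for the last lower bound, the initial mass lies in two clusters. Until time one they see different curvatures, so an error in $\theta$ displaces them by different amounts. Afterwards both see curvature $-1$. Every later correction moves them equally, while their relative displacement grows. A fixed fraction of the squared sensitivity is therefore decided with only a fraction $1/T$ of the data.

## 6. An explicit example

The numerical study in [11] uses the batch framework with $d=1$ and $\Psi_\theta(x)=\frac12(x-\theta)^2$. Let $\theta^{(k)}$ be the mean of batch $k$, and let $\bar\theta_k$ be the mean of the first $k$ batches. Take $\hat\theta_1=\theta^{(1)}$ and, for $k\ge2$,
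$$\hat\theta_k=(1-w_k)\bar\theta_k+w_k\theta^{(k)},\qquad w_k=\frac{1-(1+\delta)^{1-k}}{(k-1)\delta}. \tag{6.1}$$
This mixes the cumulative and newest-batch rules, with weight about $(1-e^{-t})/t$ on the latter.

Here the JKO objective splits into a function of the mean and a function of the centred law. Hence $\hat\rho^{(k)}$ is the JKO iterate for the true $\theta$ translated by $z_k$, where $z_0=0$ and
$$(1+\delta)z_k=z_{k-1}+\delta(\hat\theta_k-\theta).$$
For the rule (6.1), induction gives $z_k=(1-(1+\delta)^{-k})(\bar\theta_k-\theta)$. So each iterate equals the result of rerunning all $k$ steps with $\bar\theta_k$.

We have $m\operatorname{Var}\theta^{(1)}\to(1+e^{-\eta})/(1-e^{-\eta})=\mathcal I^{-1}$, and the discretization error is $O(\delta)$ by (A.9) below. The normalized risk therefore tends to
$$\mathcal I^{-1}\int_0^T(1-e^{-t})^2\,\frac{dt}t=R_* ,$$
locally uniformly in $\theta$. At the horizon $T=0.5$ used in [11], formula (B.1) below gives $R_{\rm cum}/R_*\approx1.85$.

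## 7. Conclusion

The rate $\sqrt{\delta/m}$ of [11] is optimal for the rules considered here. Its constant can always be lowered, and $R_*$ is exactly how far. In tilted models that are not Ornstein–Uhlenbeck, some of the early error is beyond the reach of every online rule. We have not treated nonregular rules in models that are not tilted. Condition (B1) also excludes parameters whose effect on the drift is unbounded in $x$.

## Appendix A. Proofs in Section 4

Double integrals without limits are over $[0,T]\times\mathbb R^d$. We write $\mathcal L_\theta=\Delta-\nabla\Psi_\theta\cdot\nabla$. Let $\rho[\vartheta]$ denote the flow of laws of (2.1) started at $\rho^0$, with a time-dependent parameter $\vartheta$. Synchronous coupling and Gronwall's inequality give
$$d_W(\rho[\vartheta_1](t),\rho[\vartheta_2](t))\le C\|\vartheta_1-\vartheta_2\|_{L^1}. \tag{A.1}$$

### A.1. The statistical experiment

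**Lemma A.1.** *For fixed $r,r'\in(0,T]$, the following hold uniformly over $|h|\le c$.*

*(i) The data of the first $\lceil r/\delta\rceil$ steps form a model that is differentiable in quadratic mean. Its information about $h$ is $r\mathcal I+o(1)$.*

*(ii) There are statistics $\bar\theta(r)$, based on the first $\lfloor r/\delta\rfloor$ steps, such that $\sqrt N(\bar\theta(r)-\theta)$ has bounded fourth moments and*
$$N\,E_\theta(\bar\theta(r)-\theta)(\bar\theta(r')-\theta)'\to\mathcal I^{-1}/(r\vee r').$$

*Proof.* By Girsanov's theorem and (B1), the likelihood ratio of $\theta+u$ to $\theta$ for a path on $[0,\eta]$ started at $x$ is $1+u\cdot M_\theta+O(|u|^2)$ in $L^4$, where
$$M_\theta=-2^{-1/2}\int_0^\eta\big(\nabla_\theta'\nabla\Psi_\theta(X_t)\big)'dB_t .$$
The remainder is uniform in $x$, $\theta$ and $|u|\le1$. Conditioning on the endpoint shows that the transition densities satisfy
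$$p_{\theta+u}/p_\theta=1+u\cdot s_\theta+O(|u|^2)\quad\text{in }L^4(p_\theta(x,\cdot)). \tag{A.2}$$
Here $s_\theta(x,y)=E[M_\theta\mid X_0=x,X_\eta=y]$ has mean zero and uniformly bounded moments of every order.

Since $|\sqrt{1+z}-1-z/2|\le z^2/2$, the map $\theta\mapsto\sqrt{p_\theta(x,\cdot)}\in L^2$ has a first-order expansion with a uniform quadratic remainder. Its derivative is therefore Lipschitz. So $\mathcal I_\theta(x)=\int s_\theta s_\theta'p_\theta\,dy$ is bounded and Lipschitz in $\theta$, uniformly in $x$. The family $\pi_\theta$ is smooth with Gaussian tails and has locally bounded information. Information adds over transitions and initial observations, of which there are $(r+o(1))N$ and $o(N)$ respectively. This proves (i).

For (ii), let $\bar\theta(r)$ be $\theta_0$ plus $\mathcal I^{-1}$ times the average of $s_{\theta_0}$ over the observed transitions. By (A.2), given its starting point $x$, each summand has:

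- mean $\mathcal I_{\theta_0}(x)h/\sqrt N+O(1/N)$;
- covariance $\mathcal I_{\theta_0}(x)+o(1)$;
- a bounded fourth moment.

The average of the bounded matrices $\mathcal I_{\theta_0}(x)$ over the starting points tends to $\mathcal I$ in $L^1$. To see this, cut the paths into blocks of a large fixed length. The law of a block tends in total variation to its law under $\theta_0$, where the ergodic theorem applies. Thus $\sqrt N(\bar\theta(r)-\theta)$ is a normalized martingale plus a bounded $o_P(1)$ term. Orthogonality of martingale increments gives the covariance, and Burkholder's inequality gives the fourth moment. ∎

### A.2. Linearization of an arbitrary rule

For a test function $\xi$, let $\zeta_\theta(s,x)=\int_s^TE_\theta[\xi(t,X_t)\mid X_s=x]\,dt$. Then
$$\partial_s\zeta_\theta+\mathcal L_\theta\zeta_\theta=-\xi,\qquad\zeta_\theta(T)=0,\qquad\int\zeta_\theta(0)\rho^0=\iint\xi\rho_\theta .$$
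By (B1), the derivatives of the stochastic flow in $(x,\theta)$ are bounded pathwise. Hence all derivatives of $\zeta_\theta$ in $(s,x,\theta)$ are bounded. At $\theta_0$,
$$\nabla\zeta(s,X_s)=E\Big[\int_s^TJ_{s,t}'\nabla\xi(t,X_t)\,dt\,\Big|\,X_s\Big]. \tag{A.3}$$

**Lemma A.2.** *Let $\sigma^{(k)}$ be JKO iterates from $\rho^0$ with smooth potentials $\Phi_k$. Suppose $\sup_x|\nabla\Phi_k-\nabla\Psi_\theta|\le\alpha_k$ and $|\theta-\theta_0|\le1$. Then the step interpolations satisfy*
$$\iint\xi(\sigma-\rho_\theta)=-\iint(\nabla\Phi-\nabla\Psi_\theta)\cdot\nabla\zeta_\theta\,\sigma+O\big(\delta(1+\|\alpha\|_{L^2}^2)\big).$$

*Proof.* Put $d_k=d_W(\sigma^{(k)},\sigma^{(k-1)})$. Comparing the minimizer with $\sigma^{(k-1)}$ gives
$$\frac{d_k^2}{2\delta}+\mathbb F_{\Psi_\theta}(\sigma^{(k)})-\mathbb F_{\Psi_\theta}(\sigma^{(k-1)})\le\alpha_kd_k\le\frac{d_k^2}{4\delta}+\delta\alpha_k^2 .$$
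The free energy is bounded below, so $\sum d_k^2\le C\delta(1+\|\alpha\|_{L^2}^2)$.

The Euler–Lagrange equation of a JKO step [8, proof of Theorem 5.1] gives
$$\Big|\int f(\sigma^{(k)}-\sigma^{(k-1)})-\delta\int(\Delta f-\nabla\Phi_k\cdot\nabla f)\,\sigma^{(k)}\Big|\le\tfrac12\|\nabla^2f\|_\infty d_k^2 . \tag{A.4}$$
Since second moments are finite, a cutoff in that equation extends (A.4) to all smooth $f$ with bounded Hessian. Take $f=\zeta_\theta(t_{k-1})$. Both $\nabla\zeta_\theta$ and $\mathcal L_\theta\zeta_\theta=-\xi-\partial_s\zeta_\theta$ are uniformly Lipschitz in time. Therefore
$$\int\zeta_\theta(t_k)\sigma^{(k)}-\int\zeta_\theta(t_{k-1})\sigma^{(k-1)}=-\int_{t_{k-1}}^{t_k}\!\!\int\big[\xi+(\nabla\Phi_k-\nabla\Psi_\theta)\cdot\nabla\zeta_\theta\big]\sigma^{(k)}+O\big(d_k^2+\delta^2(1+\alpha_k)\big).$$
Summing over $k$ proves the lemma. ∎

In a tilted model we need one more operator. For $A\in L^2([0,T];\mathbb R^d)$, define $\mathcal SA\in\mathcal H$ as in (2.2), with $Y_t^a$ replaced by
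$$A(t)-\int_0^tJ_{s,t}\nabla^2H(X_s)A(s)\,ds .$$
Integration by parts gives $\mathcal Ka=\mathcal S(\int_0^\cdot a)$. Constant fields lie in $\mathcal T_t$, so
$$\|(\mathcal SA)(t)-A(t)\|_t\le C\int_0^t|A|,\qquad C^{-1}\|A\|_{L^2}\le\|\mathcal SA\|\le C\|A\|_{L^2}. \tag{A.5}$$
The lower bound follows from the first inequality by Gronwall's lemma. Primitives are dense in $L^2$, and hence
$$\mathcal H_r=\{\mathcal SA:A\in L^2,\ A=0\text{ on }[0,r]\}. \tag{A.6}$$

**Lemma A.3.** *Suppose $D=O_P(N^{-1/2})$, and either the rules are regular or the model is tilted. Then there are $\mathcal H$-valued statistics $G_N=O_P(1)$ such that $\Pi_rG_N$ depends only on the first $\lceil r/\delta\rceil$ steps and, for every test function $\xi$,*
$$\sqrt N\iint\xi(\hat\rho-\rho_\theta)=\langle G_N-\mathcal Kh,\nabla\xi\rangle+o_P(1). \tag{A.7}$$

*Proof.* Put $a=\hat\theta-\theta$.

*Regular rules.* Apply Lemma A.2 with $\Phi_k=\Psi_{\hat\theta_k}$, and expand in $a$. The coefficient of $a$ is Lipschitz in $(x,\theta)$. By (A.1),
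$$\iint\xi(\hat\rho-\rho_\theta)=\iint(ba)\cdot\nabla\zeta\,\rho+O\big(\delta+\|a\|_{L^2}^2+D^2+N^{-1}\big).$$
By (A.3), the main term is $\langle\mathcal Ka,\nabla\xi\rangle$. So $G_N=\sqrt N\,\mathcal K(\hat\theta-\theta_0)$ has the required properties.

*Tilted models.* Let $A_k=\delta\sum_{j\le k}a_j$, with step interpolation $A$. For linear $f$, (A.4) is an equality. Subtracting the equation for the mean of (2.1) gives
$$A_k=\int x\,\big(\hat\rho^{(k)}-\rho_\theta(t_k)\big)+\int_0^{t_k}\!\!\int\nabla H\,(\hat\rho-\rho_\theta).$$
The field $\nabla H$ is Lipschitz, and so is the mean of $\rho_\theta(t)$ as a function of $t$. Hence $\|A\|_{L^2}\le C(D+\delta)$, whatever the rule.

Let $\sigma^{(k)}=\hat\rho^{(k)}(\cdot+A_k)$. Write a competitor in step $k$ as $\mu(\cdot-A_k)$. Up to a constant, its transport term is
$$\tfrac12d_W^2(\mu,\sigma^{(k-1)})+\delta\,a_k\cdot\int x\,\mu .$$
The linear term cancels the one coming from $\Psi_{\hat\theta_k}-\Psi_\theta$. Thus the $\sigma^{(k)}$ are exactly the JKO iterates for $\Phi_k=\Psi_\theta(\cdot+A_k)$, and Lemma A.2 applies with $\alpha_k=C|A_k|$.

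Now expand $\nabla\Phi_k$ and $\xi(t,\cdot+A_k)$ in $A_k$, and use
$$d_W(\sigma(t),\rho(t))\le|A(t)|+d_W(\hat\rho(t),\rho_\theta(t))+CN^{-1/2}.$$
This yields
$$\iint\xi(\hat\rho-\rho_\theta)=\iint A\cdot(\nabla\xi-\nabla^2H\,\nabla\zeta)\,\rho+O(\delta+D^2+N^{-1}).$$
By (A.3), the main term is $\langle\mathcal SA,\nabla\xi\rangle$. Take $G_N=\sqrt N\,\mathcal S\hat A$, where $\hat A_k=\delta\sum_{j\le k}(\hat\theta_j-\theta_0)$. Then $G_N-\mathcal Kh=\sqrt N\,\mathcal SA+O(\delta)$, which is $O_P(1)$. The claim about $\Pi_rG_N$ follows from (A.6). ∎

### A.3. Proof of Theorem 4.1(i)

We use the van Trees inequality in the following form [5, Theorem 12]. Let a model indexed by $h$ be differentiable in quadratic mean, with locally bounded information $\mathcal J(h)$. Let $\nu$ be a smooth compactly supported prior density with finite information matrix $\mathcal J_\nu$. Then for every bounded statistic $S$ and vector $\ell$,
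$$\int E_h(S-\ell\cdot h)^2\,\nu(h)\,dh\ge\ell'\Big(\mathcal J_\nu+\int\mathcal J\nu\Big)^{-1}\ell .$$

Fix $c$. After passing to a subsequence, we may assume that $\mathcal R_N(\hat\theta,c)$ is bounded, so Lemma A.3 applies.

Let $\xi_1,\dots,\xi_L$ be test functions with orthonormal gradients, and let $\xi=\sum z_l\xi_l$ with $|z|=1$. Taylor's formula along optimal couplings gives
$$\Big|\iint\xi(\hat\rho-\rho_\theta)\Big|\le\Big(\iint|\nabla\xi|^2\rho_\theta\Big)^{1/2}D+CD^2=(1+o(1))D+CD^2 .$$
Maximizing over $z$, we obtain
$$N\sum_l\Big(\iint\xi_l(\hat\rho-\rho_\theta)\Big)^2\le ND^2+o_P(1). \tag{A.8}$$
Any finite orthonormal family $(e_l)$ in $\mathcal H$ can be approximated by such gradients. Since $G_N=O_P(1)$, (A.7) and (A.8) imply
$$\sum_l\langle G_N-\mathcal Kh,e_l\rangle^2\le ND^2+o_P(1).$$

Fix $0=r_0<\dots<r_n=T$. The projections $Q_j=\Pi_{r_j}-\Pi_{r_{j-1}}$ are mutually orthogonal. Take $(e_l)$ to be the union of orthonormal bases of the spaces $Q_j\mathcal K\mathbb R^p$, and write $\langle\mathcal Kh,e_l\rangle=\ell_l\cdot h$. Let $S_l$ be $\langle G_N,e_l\rangle$ truncated to $[-c|\ell_l|,c|\ell_l|]$.

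If $e_l$ belongs to the $j$th basis, then $e_l=\Pi_{r_j}e_l$. So $S_l$ depends only on the first $\lceil r_j/\delta\rceil$ steps. The sum $\sum_l(S_l-\ell_l\cdot h)^2$ is bounded and is at most $ND^2+o_P(1)$. Its expectation is therefore at most $NE_\theta D^2+o(1)$.

Fix a prior $\nu$ supported in the unit ball. Apply the van Trees inequality to each $S_l$, with prior $c^{-p}\nu(h/c)$ and only the data on which $S_l$ depends. By Lemma A.1(i),
$$\liminf\mathcal R_N(\hat\theta,c)\ge\sum_{j=1}^n\ \sum_{l\text{ in basis }j}\ell_l'\big(r_j\mathcal I+c^{-2}\mathcal J_\nu\big)^{-1}\ell_l .$$
The right side does not depend on the rules. As $c\to\infty$, it tends to
$$\sum_j\frac1{r_j}\sum_i\|Q_j\mathcal K\gamma_i\|^2=\sum_j\frac{F(r_j)-F(r_{j-1})}{r_j}=\frac{F(T)}T+\sum_{j=1}^{n-1}F(r_j)\Big(\frac1{r_j}-\frac1{r_{j+1}}\Big).$$
Since $F$ is monotone and $F(r)\le Cr^2$, this tends to $R_*$ as the mesh tends to zero. ∎

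### A.4. Proof of Theorem 4.1(ii)

The first lemma is a form of the familiar linearization of $d_W$; compare [9].

**Lemma A.4.** *Let $X$ have a positive continuous density $\mu$, and let $X,Y,\tilde Y$ be square integrable. Let $v$ be the projection of $E[Y-\tilde Y\mid X=\cdot]$ onto the closure of $\{\nabla f:f\in C_0^\infty\}$ in $L^2(\mu)$. Then*
$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}d_W\big(\mathrm{Law}(X+\epsilon Y),\mathrm{Law}(X+\epsilon\tilde Y)\big)\le\|v\|_{L^2(\mu)} .$$

*Proof.* Both sides are Lipschitz in $Y$ and $\tilde Y$ for the $L^2$ norm. We may therefore assume that $Y$ takes finitely many values. We may also assume that $q_y(x)=\mu(x)P(Y=y\mid X=x)$ is continuous with compact support for each value $y\ne0$. For this, approximate the conditional probabilities in $L^1(\mu)$ and couple maximally given $X$. Do the same for $\tilde Y$.

The density of $X+\epsilon Y$ is then
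$$\mu_\epsilon=\mu+\sum_{y\neq0}[q_y(\cdot-\epsilon y)-q_y]=\mu-\epsilon\operatorname{div}j_\epsilon,\qquad j_\epsilon=\sum_{y\ne0}y\int_0^1q_y(\cdot-s\epsilon y)\,ds .$$
Uniformly, $\mu_\epsilon/\mu\to1$ and $j_\epsilon/\mu\to E[Y\mid X=\cdot]$. Hence $\mu_\epsilon-\tilde\mu_\epsilon=-\epsilon\operatorname{div}(\mu v_\epsilon)$ for some $v_\epsilon\to v$ in $L^2(\mu)$. The segment from $\tilde\mu_\epsilon$ to $\mu_\epsilon$ has flux $\epsilon\mu v_\epsilon$ and density at least $(1-o(1))\mu$. By the Benamou–Brenier inequality [1, Theorem 8.3.1], its kinetic energy bounds $d_W^2$. ∎

We also use the optimal error estimate for minimizing movements [1, Theorems 3.1.6 and 4.0.9, with Sections 10.4 and 11.2]. Let $\Phi$ be bounded below with $\|\nabla^2\Phi\|_\infty\le L$, and put $\mathcal G_\Phi(\mu)=\|\nabla\Phi+\nabla\log\mu\|_{L^2(\mu)}$. For small $\delta$ and $t\le T$, the JKO iterates and the Fokker–Planck flow started at $\mu$ satisfy
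$$d_W\big(\mu^{(\lceil t/\delta\rceil)},\mu(t)\big)\le C\delta\,\mathcal G_\Phi(\mu),\qquad\mathcal G_\Phi\big(\mu^{(\lceil t/\delta\rceil)}\big)\le C\,\mathcal G_\Phi(\mu), \tag{A.9}$$
where $C$ depends only on $L$ and $T$.

**Lemma A.5.** *Let $u_N$ be random left-continuous step functions with jumps in a fixed finite set, and suppose $E_\theta\|u_N\|_\infty^4$ is bounded. If $\hat\theta_k=\theta_0+N^{-1/2}u_N(t_k)$, then*
$$N\,E_\theta D^2\le E_\theta\|\mathcal K(u_N-h)\|^2+o(1).$$
*The same holds for the loss at time $T$, with the norm $\|\cdot\|_T$.*

*Proof.* A change of parameter by $u$ changes $\mathcal G$ by at most $C|u|$. Apply (A.9) on each of the boundedly many stretches where $\hat\theta$ is constant. Between stretches, use that the flow is Lipschitz in its initial law. Together with (A.1), this gives
$$d_W\big(\hat\rho(t),\rho[\theta_0+N^{-1/2}u_N](t)\big)\le C\delta(1+\|u_N\|_\infty).$$
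This error is negligible because $\delta\sqrt N\to0$.

For deterministic $u$, the solution of (2.1) with parameter $\theta_0+\epsilon u$ is $X_t+\epsilon Y_t^u+O(\epsilon^2)$ pathwise. So Lemma A.4 gives, for $t>0$,
$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}d_W\big(\rho[\theta_0+\epsilon u](t),\rho_{\theta_0+\epsilon h}(t)\big)\le\|\mathcal K(u-h)(t)\|_t .$$
By (A.1), the quotient is at most $C\|u-h\|_{L^1}$. The reverse Fatou lemma then gives the same inequality for the $L^2(dt)$ norms. The quotients are uniformly Lipschitz in $(u,h)$, so the inequalities hold uniformly on bounded subsets of this finite-dimensional space. The fourth moment bound allows us to take expectations. ∎

We now construct the rule. Fix $\epsilon>0$ and a partition $0=r_0<\dots<r_n=T$. With the statistics of Lemma A.1 and $\bar\theta(0)=\theta_0$, put $U_j=\bar\theta(r_j)-\bar\theta(r_{j-1})$.

Let $w_1=1_{(r_1,T]}\mathrm{Id}$ and $w_n=0$. For $1<j<n$, choose a matrix-valued step function $w_j$ that vanishes on $[0,r_j]$ and satisfies
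$$\sum_i\|\mathcal K(\gamma_i-w_j\gamma_i)\|^2\le F(r_j)+\epsilon r_1 .$$
This is possible because the $\gamma_i$ form a basis and step functions are dense in $L^1$. Define
$$\vartheta(t)=\theta_0+\sum_jw_j(t)U_j,\qquad\hat\theta_k=\vartheta(t_k).$$
This is a regular rule, Lemma A.5 applies to it, and
$$\vartheta-\theta=\sum_{j=1}^n(w_j-\mathrm{Id})U_j+(\bar\theta(T)-\theta).$$

By Lemma A.1(ii), the vectors $\sqrt NU_2,\dots,\sqrt NU_n$ and $\sqrt N(\bar\theta(T)-\theta)$ are asymptotically orthogonal. Their limiting second moments are $(r_{j-1}^{-1}-r_j^{-1})\mathcal I^{-1}$ and $T^{-1}\mathcal I^{-1}$ respectively. The term $j=1$ is supported on $[0,r_1]$. Therefore
$$\limsup\mathcal R_N(\hat\theta,c)^{1/2}\le C(cr_1+\sqrt{r_1})+\Big[\sum_{j=2}^nF(r_j)\Big(\frac1{r_{j-1}}-\frac1{r_j}\Big)+\frac{F(T)}T+\epsilon\Big]^{1/2}. \tag{A.10}$$
Choose $r_1$ and $\epsilon$ small, and then refine the partition of $[r_1,T]$. The bracket tends to $\int_{r_1}^\infty F(r)r^{-2}dr+\epsilon$, which is at most $R_*+\epsilon$. ∎

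### A.5. Proof of Proposition 4.1

Elements of $\mathcal H_r$ vanish on $[0,r]$, so
$$\|1_{[0,r]}\mathcal K\gamma_i\|\le\|\Pi_r\mathcal K\gamma_i\|\le\|\mathcal K(1_{[0,r]}\gamma_i)\| .$$
This gives $R_{\rm off}\le R_*\le R_{\rm cum}$.

Suppose $R_*=R_{\rm cum}$, and put $x(r)=\mathcal K(1_{[0,r]}\gamma_1)$. Then $x(r)\perp\mathcal H_r$ for almost every $r$. By continuity, $x(r)\perp x(t)-x(r)$ for all $r<t$. Hence
$$\|x(t)\|^2-\|x(r)\|^2=\|x(t)-x(r)\|^2\le C(t-r)^2,$$
which forces $x\equiv0$.

For $a=1_{(r,t]}\gamma_1$, the right side of (2.2) therefore vanishes at almost every time, and by continuity at time $t$. Divide by $t-r$ and let $r\uparrow t$. This gives $b\gamma_1\perp\mathcal T_t$. But $b\gamma_1$ is a bounded gradient, so $b\gamma_1=0$. Then $\gamma_1\cdot s_{\theta_0}=0$, which contradicts $\gamma_1'\mathcal I\gamma_1=1$. ∎

### A.6. Proof of Proposition 4.2

The construction in A.4 applies to the operator $a\mapsto(\mathcal Ka)(T)$. By (A.10), it suffices to show that the corresponding function $F$ vanishes for $r<T$.

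Let $e\in\mathcal T_T$ be orthogonal to $(\mathcal Ka)(T)$ whenever $a=0$ on $[0,r]$. Then
$$g(s)=E[b(X_s)'J_{s,T}'e(X_T)]$$
vanishes for almost every $s\in(r,T)$. The bounds on $\rho^0/\pi$ persist along the flow, so $e\in L^2(\pi)$. By reversibility and the Feynman–Kac formula,
$$g(s)=\int b'\,\Big[\exp\{(T-s)(\mathcal L-\nabla^2\Psi)\}\,e\Big]\,\Big[\exp\{s\mathcal L\}\frac{\rho^0}\pi\Big]\,\pi\,dx .$$
Both generators are self-adjoint and bounded above on $L^2(\pi)$, so $g$ is real analytic on $(0,T)$. It therefore vanishes identically. Hence $e$ is orthogonal to every $(\mathcal K\gamma_i)(T)$, as required. ∎

## Appendix B. Proofs in Section 5

### B.1. Proof of Theorem 5.1

By (3.2) and (3.3), $R_*=R_{\rm off}$ if and only if $1_{(r,T]}\mathcal Kh\in\mathcal H_r$ for almost every $r$ and all $h$.

If $H$ is quadratic, then $\mathcal Kh$ is constant in space. Moreover, $\mathcal S$ is the identity plus a Volterra operator on $L^2([r,T];\mathbb R^d)$, so it is onto. The condition follows from (A.6).

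Conversely, suppose $1_{(r,T]}\mathcal Kh=\mathcal SA$ with $A=0$ on $[0,r]$. By (A.5), $\|A\|_{L^2}\le C|h|$. For almost every $t>r$, the field $(\mathcal Kh)(t)$ is then within $C|h|\sqrt{t-r}$ of a constant. Letting $r$ run through a countable dense set shows that $(\mathcal Kh)(t)$ is constant in space for almost every $t$. Its value is $z(t)=EY_t^h$. By continuity,
$$E[Y_t^h\cdot\nabla f(X_t)]=z(t)\cdot E\nabla f(X_t)\qquad\text{for all }t\text{ and }f\in C_0^\infty .$$

Differentiate this by Itô's formula, using $\nabla\mathcal Lf=\mathcal L\nabla f-\nabla^2H\,\nabla f$. The left side gives $E[h\cdot\nabla f+Y_t^h\cdot\nabla\mathcal Lf]$. In this expression we may replace $Y^h_t$ by $z(t)$, by the same identity applied to $\mathcal Lf$. The right side gives $E[\dot z\cdot\nabla f+z\cdot\mathcal L\nabla f]$. Hence
$$\dot z(t)-h+\nabla^2H\,z(t)\ \perp\ \mathcal T_t .$$
This field is a bounded gradient and $\rho(t)>0$, so it vanishes everywhere. Thus $[\nabla^2H(x)-\nabla^2H(0)]z(t)=0$ for all $x$. Since $z(t)/t\to h$ as $t\downarrow0$ and $h$ is arbitrary, $\nabla^2H$ is constant. ∎

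### B.2. Proof of Theorem 5.2

*(i)* In one dimension $\mathcal T_t=L^2(\rho(t))$, so
$$(\mathcal Ka)(t,x)=\int_0^tk(s)a(s)\,ds,\qquad k(s)=E\Big[\exp\Big(-\int_s^tH''(X_u)\,du\Big)\,\Big|\,X_t=x\Big].$$
Fix $(t,x)$, and let $S_1,S_2$ be independent with density proportional to $k$ on $[0,t]$. The contribution of $(t,x)$ to $\mathcal IR_{\rm off}$ is $(\int k)^2/t$. Its contribution to $\mathcal IR_{\rm cum}$ is $(\int k)^2E[1/(S_1\vee S_2)]$.

The function $e^{\Lambda s}k(s)$ is nondecreasing. So $S_1$ is stochastically larger than a variable with density proportional to $e^{-\Lambda s}$ on $[0,t]$. The ratio of the two contributions is therefore at most $\phi(\Lambda t)\le\phi(\Lambda T)$. This proves (i). With Proposition 4.1, it also proves all the upper bounds in (ii) and (iii).

*(ii)* For the kernel $k(s)=e^{-\lambda(t-s)}$, the calculation above and the first part of B.1 give
$$\mathcal IR_*=\mathcal IR_{\rm off}=\int_0^T\Big(\frac{1-e^{-\lambda t}}\lambda\Big)^2\frac{dt}t,\qquad\mathcal IR_{\rm cum}=\int_0^T\phi(-\lambda t)\Big(\frac{1-e^{-\lambda t}}\lambda\Big)^2\frac{dt}t . \tag{B.1}$$
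Take $H=\lambda x^2/2$ and let $\lambda\downarrow0$. The ratio tends to $\phi(0)=2$.

*(iii) Construction.* Let $T>1$. Choose a smooth nondecreasing $g$ such that:

- $g=0$ on $[-1,2]$;
- $g=1$ on $[3,2e^T]$;
- $g(x)=2x$ for large $|x|$;
- the restriction of $g$ to $[2,3]$ does not depend on $T$.

Define $G$ by $G'(x)=g(x)-x$, so that $G''\ge-1$. Let $x_1\equiv0$, and let $x_2$ solve $\dot x=-G'(x)$ with $x_2(0)=2$. On $[0,T]$ we have $1\le\dot x_2\le x_2$. Hence $x_2(t)\in[3,2e^T]$ for $1\le t\le T$. It follows that $G''(x_1)=-1$ at all times and $G''(x_2)=-1$ on $[1,T]$, while $G''(x_2)>-1$ on a subinterval of $(0,1)$.

Let $\iota\in\{1,2\}$ be a random label and let $Z$ be an independent standard normal variable. For $M>0$, take
$$H_M(x)=M^2G(x/M),\qquad\theta_0=0,\qquad X_0=Mx_\iota(0)+Z .$$
Each of these models satisfies (B1), (B2) and $H_M''\ge-1$.

*Passage to the limit.* Fix $T$ and let $M\to\infty$. The process $X/M$ has drift $-G'$ and noise coefficient $\sqrt2/M$, so it converges uniformly to $x_\iota$ almost surely. Regard $\mathcal S=\mathcal S_M$ as an operator into $L^2([0,T]\times\Omega)$:
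$$(\mathcal S_MA)(t,X_t)=A(t)-\int_0^tE[J_{s,t}H_M''(X_s)\mid X_t]\,A(s)\,ds .$$
The variables $J_{s,t}H_M''(X_s)$ converge boundedly to functions of $\iota$. Also $\iota=1+1\{X_t>M\}$ with probability tending to one. So their conditional expectations have the same limits in $L^2$. Thus $\mathcal S_M$ converges in operator norm to an operator $\mathcal S_\infty$.

The constants in (A.5) do not depend on $M$. Therefore $\|\mathcal S_MA\|/\|\mathcal S_\infty A\|\to1$ uniformly in $A\ne0$. It follows that $\mathcal IR_*$ and $\mathcal IR_{\rm cum}$ converge to the quantities defined by $\mathcal S_\infty$. So does $\mathcal IR_{\rm off}$, by dominated convergence. The scalar $\mathcal I$ cancels in the ratios, and we set it to one. In the limit,
$$\|\mathcal Ka\|^2=E\int_0^Ty_\iota(t)^2dt,\qquad\dot y_i=-G''(x_i)\,y_i+a,\qquad y_i(0)=0 .$$

*First ratio.* Take $\iota=1$ surely. Then (B.1) holds with $\lambda=-1$, so $R_{\rm cum}/R_*$ is the average of $\phi(t)$ with weight $(e^t-1)^2/t$ on $[0,T]$. This weight concentrates within $O(1)$ of $T$. Hence the ratio is $(2\log2+o(1))T$.

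*Second ratio.* Take $\iota$ uniform on $\{1,2\}$. Recall that $F(r)$ is the infimum of $\|\mathcal Ka\|^2$ over functions $a$ equal to one on $[0,r]$. For $r\ge1$, every such $a$ gives the same number
$$\kappa=y_1(1)-y_2(1)>0,$$
and $\kappa$ does not depend on $T$. On $[1,T]$ both $y_i$ solve $\dot y=y+a$. So $y_1-y_2=\kappa e^{t-1}$ there, whatever $a$ is. Since $\frac12(y_1^2+y_2^2)\ge\frac14(y_1-y_2)^2$,
$$R_*\ge\int_1^\infty F(r)\,\frac{dr}{r^2}\ge\frac{\kappa^2}8\big(e^{2(T-1)}-1\big).$$
For $a\equiv1$ we have $0\le y_2\le y_1=e^t-1$, so
$$R_{\rm off}\le\int_0^T(e^t-1)^2\,\frac{dt}t=(1+o(1))\frac{e^{2T}}{2T}.$$
The limiting ratio is thus at least $(\kappa^2e^{-2}/4+o(1))T$. Taking $M$ large for each $T$ completes the proof. ∎
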